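# Uniformly Fast Adaptive Disturbance Estimation without Experience Replay: A Threshold at Exosystem Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Experience replay is added to adaptive disturbance observers to accelerate them. This paper asks whether a constant gain matrix, chosen before the disturbance is known, could do the same job. We study the noise-free filtered-regressor observer of Li, Vahidi-Moghaddam, Modares and Sun, for bounded, persistently exciting disturbances generated by an unknown exosystem of order $d$. There are two main results. 1) For $d=2$, an explicit family of constant gains achieves any prescribed exponential rate, uniformly on any compact set of such disturbances. The gains are very large, and they couple the rows of the estimated matrix. 2) For every $d\ge3$ this is impossible. Consider a periodic disturbance with orthogonal modes, the lowest of amplitude one and the others of small amplitude $\eta$, whose orientation is uncertain in a fixed, arbitrarily small neighborhood. The best rate that any constant gains guarantee has order $\eta^2$ if $d\ne4$ and order $\eta$ if $d=4$. A normalized scalar gain attains this order. With replay, every rate is attainable for every $d$.

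**Index Terms**—Adaptive observer, unknown exosystem, experience replay, convergence rate, geometric phase.

## I. Introduction

Rotating machinery and flexible structures produce disturbances that are well described by a linear exosystem with unknown dynamics. A controller can cancel such a disturbance once it has been estimated, so the speed of the estimator matters. Li *et al.* [1] gave an adaptive observer for this problem that uses no state derivatives. They then added experience replay to its update law. In two simulations, both with a second-order exosystem and a scalar gain, the version with replay converged much faster. Their replay-free law, however, admits any positive definite gain on the $d^2$ entries of the exosystem matrix. Could a better gain have made replay unnecessary?

Laws of this type converge exponentially under persistent excitation [2], and their rate has been estimated by averaging [3]. The closest result to ours is that of Chitour, Mason and Prandi [4]. They found the order of the worst decay rate of a gradient flow over all signals with given excitation bounds, with the gain held fixed. The established ways to obtain a prescribed rate add memory, through regressor filtering [5], [6] or recorded data [7], [8]; see [9] for a recent account. To our knowledge, the best rate that a constant *matrix* gain can guarantee over a family of regressors has not been determined. This is the relevant quantity in [1]. There the regressor is the filtered disturbance itself, which is neither known in advance nor affected by the control input.

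This paper shows that the answer depends on the order $d$. Throughout, measurements are noise-free and disturbances are bounded and persistently exciting. We first put the error dynamics in a contractive form. For $d=2$, we then construct gains that are arbitrarily fast on any compact uncertainty set, although frequency, amplitude, phase and orbit shape are all unknown. The construction uses the fact that the unknown is a matrix: adaptation driven by one output error rotates the parameter error into a direction that the other output error removes. The rotations are geometric phases of the kind familiar from adiabatic theory [10], [11]. Next, for each $d\ge3$, we exhibit compact families of periodic disturbances on which all gains obey a common speed limit, and we find the order of that limit. Finally, for the exosystem simulated in [1], we show that coupling the rows is essential.

*Notations:* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $\operatorname{sr}(\cdot)$ the spectral radius. $A_{vec}$ is the column-wise vectorization of $A$, $\otimes$ is the Kronecker product, and $e_i$ is the $i$th coordinate vector. The positive constants $c$ and $C$ may change from line to line.

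## II. A Contractive Form for Modeling the Estimation Error Dynamics

This section recalls the observer of [1], defines its guaranteed rate, and expresses the rate through a periodic linear system.

The plant and the disturbance are
$$\dot x=f(x)+g(x)u+Dw,\qquad \dot w=Sw,\qquad w(0)=w_0\in\mathbb R^d, \tag{1}$$
where $S$ and $w_0$ are unknown.

**Assumption 1.** The state $x$ exists for all $t\ge0$ and is measured. The maps $f,g$ and the matrix $D$ are known, and $D$ has full column rank.

**Assumption 2.** The pair $(S,w_0)$ is *admissible*: $S$ has $d$ distinct eigenvalues on the imaginary axis, and $w_0,Sw_0,\dots,S^{d-1}w_0$ span $\mathbb R^d$.

Assumption 2 says that $w$ is bounded and persistently exciting. Both assumptions hold throughout.

For $a>0$, define the filtered disturbance by $\dot\varepsilon=-a\varepsilon+w$, $\varepsilon(0)=0$. Thus
$$\varepsilon(t)=(S+aI)^{-1}\big(w(t)-e^{-at}w_0\big). \tag{2}$$
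This signal can be computed from the measurements, since
$$D\varepsilon=x-e^{-at}x(0)-\int_0^te^{-a(t-\tau)}(f+gu+ax)\,d\tau .$$
The replay-free observer of [1, Sec. III] is
$$\begin{aligned}
\hat w&=(\hat S+aI)\varepsilon+\hat\rho, & \dot{\hat\rho}&=-a\hat\rho,\\
\dot{\hat\varepsilon}&=-a\hat\varepsilon+\hat w, & \dot{\hat S}_{vec}&=\Gamma(\varepsilon^T\otimes D)^T\tilde e,
\end{aligned}\tag{3}$$
where $\tilde e=D(\varepsilon-\hat\varepsilon)$ and $\Gamma=\Gamma^T\succ0$ is a constant $d^2\times d^2$ matrix. With $\tilde S=S-\hat S$, $\tilde w=w-\hat w$ and $\tilde\rho=e^{-at}w_0-\hat\rho$,
$$\dot{\tilde e}=-a\tilde e+D\tilde w,\qquad \tilde w=\tilde S\varepsilon+\tilde\rho .$$

Let $r=r(a,\Gamma;S,w_0)$ be the supremum of all $\lambda$ such that $(\tilde e,\tilde S,\tilde\rho)=O(e^{-\lambda t})$ for every initial state of (3). The best rate that can be guaranteed on a nonempty set $\mathcal K$ of admissible pairs is
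$$\mathcal R(\mathcal K)=\sup_{a>0,\ \Gamma\succ0}\ \inf_{(S,w_0)\in\mathcal K}r(a,\Gamma;S,w_0). \tag{4}$$

**Remark 1.** Up to the filter rate $a$, the number $r$ is also the rate of the disturbance error $\tilde w$. Indeed, suppose $\tilde w=O(e^{-\lambda t})$ with $0<\lambda<a$. The same bound then holds for $\tilde e$, for $\dot{\tilde S}$ and for $\tilde S-\tilde S(\infty)$. Since $\tilde S(\infty)\varepsilon\to0$, Assumption 2 forces $\tilde S(\infty)=0$.

Write $\Gamma=a^3LL^T$ with $L$ invertible, and put
$$G=(D^TD)^{1/2},\qquad W(\xi)=(\xi^T\otimes G)L,\qquad \xi(t)=(I+S/a)^{-1}w(t).$$
Let $\Phi(t,s)$ be the transition matrix of
$$\dot z=A(t)z,\qquad z=\begin{bmatrix}y\\ \theta\end{bmatrix},\qquad A(t)=\begin{bmatrix}-aI_d&\sqrt a\,W\\-\sqrt a\,W^T&0\end{bmatrix}, \tag{5}$$
where $W=W(\xi(t))$.

**Lemma 1.** We have $\|\Phi(t,s)\|\le1$ for $t\ge s$. If $w$ has period $T$, then
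$$r=\min\{a,\ -T^{-1}\ln\operatorname{sr}\Phi(T,0)\}. \tag{6}$$

*Proof:* The first claim follows from $\frac{d}{dt}|z|^2=-2a|y|^2$.

Set $y=a^{3/2}G(\varepsilon-\hat\varepsilon)$ and $\theta=L^{-1}\tilde S_{vec}$. These variables satisfy (5), with $\xi(t)$ replaced by $a\varepsilon=\xi(t)-e^{-at}\xi(0)$ and with $a^{3/2}G\tilde\rho$ added to $\dot y$. Let $M_k$ be the transition matrix of $(z,\tilde\rho)$ over $[kT,(k+1)T]$. The matrices $M_k$ are invertible, and they converge to a block triangular matrix $M$ with diagonal blocks $\Phi(T,0)$ and $e^{-aT}I$.

It remains to show that $\|M_k\cdots M_0\|^{1/k}\to\varrho:=\operatorname{sr}M$. We use the classical cone argument. Split $v=v_1+v_2$ along the spectral subspaces of $M$ for the eigenvalues of modulus $\varrho$ and of smaller modulus. For small $\delta>0$, these subspaces have norms in which
$$(\varrho-\delta)|v_1|\le|Mv_1|\le(\varrho+\delta)|v_1|,\qquad |Mv_2|\le(\varrho-3\delta)|v_2|.$$
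Use the norm $\max\{|v_1|,|v_2|\}$. For large $k$ we have $\|M_k-M\|\le\delta$, so $\|M_k\|\le\varrho+2\delta$. Such an $M_k$ also preserves the cone $|v_2|\le|v_1|$ and multiplies norms in it by at least $\varrho-2\delta$. By invertibility, some nonzero solution lies in the cone at such a time. Now let $\delta\to0$. ∎

## III. An Arbitrarily Fast Replay-Free Observer for Second-Order Exosystems

Let $d=2$, so that $S$ has eigenvalues $\pm i\beta$ with $\beta>0$. For $N\ge1$, define the invertible matrix $L_N$ by
$$L_N\theta=\left(G^{-1}\begin{bmatrix}N^5\theta_1&N^2(\theta_2-\theta_3)\\ N^{1/2}(\theta_3-\theta_4)&N^{1/2}\theta_2\end{bmatrix}\right)_{vec},$$
and choose
$$a_N=N^{32},\qquad \Gamma_N=a_N^3L_NL_N^T. \tag{7}$$
These gains contain no information about the disturbance.

Two lemmas prepare the analysis. The first is a singular perturbation estimate (cf. [12]). The second is a dissipative form of adiabatic transport [10].

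**Lemma 2.** Let $\Psi$ be the transition matrix of
$$\dot\theta=-W^TW\theta. \tag{8}$$
If $\|W\|\le B$ and $\|\dot W\|\le B$ with $B\ge1$, then for $\tau=t-s\ge0$,
$$\|\Phi(t,s)\|\le\|\Psi(t,s)\|+e^{-a\tau}+(2\tau+3)B^3a^{-1/2}.$$

*Proof:* Take a solution of (5) with $|z(s)|\le1$. Then $|z|\le1$ at all later times, and $|y(t)|\le e^{-a\tau}+Ba^{-1/2}$. The variable $\vartheta=\theta-a^{-1/2}W^Ty$ satisfies $|\vartheta-\theta|\le Ba^{-1/2}$ and
$$\dot\vartheta=-W^TW\vartheta-a^{-1/2}(W^TWW^T+\dot W^T)y.$$
Since (8) is contractive, variation of constants gives $|\theta(t)|\le\|\Psi(t,s)\|+(2B+2\tau B^3)a^{-1/2}$. Add the bounds for $y$ and $\theta$. ∎

**Lemma 3.** Let $\varphi$ be a $C^1$ vector function with values in a fixed plane, and let $\alpha$ be its polar angle. Suppose that $|\varphi|^2\ge\kappa>0$, $|\dot\alpha|\le b$ and $\int|\dot\alpha|\le\pi$ on $[s,t]$. Let $P$ be the orthogonal projection onto $\varphi(s)^\perp$. Let $R$ rotate the plane by $\alpha(t)-\alpha(s)$ and fix its orthogonal complement. Then the transition matrix of $\dot\theta=-\varphi\varphi^T\theta$ over $[s,t]$ differs from $RP$ by at most $e^{-\kappa(t-s)}+6b/\kappa$.

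*Proof:* Let $|\theta(s)|\le1$. The component of $\theta$ normal to the plane is constant. Within the plane, the components $p$ along $\varphi$ and $q$ across $\varphi$ obey
$$\dot p=-|\varphi|^2p+\dot\alpha q,\qquad \dot q=-\dot\alpha p.$$
Hence $|p(\tau)|\le e^{-\kappa(\tau-s)}+b/\kappa$, and integration gives $|q(t)-q(s)|\le(1+\pi)b/\kappa$. The corresponding components of $RP\theta(s)$ at time $t$ are $0$ and $q(s)$. ∎

**Theorem 1.** Let $d=2$ and let $\mathcal K$ be a compact set of admissible pairs. There are $C$ and $N_0$, depending only on $\mathcal K$, such that for all $N\ge N_0$ and all $(S,w_0)\in\mathcal K$,
$$r(a_N,\Gamma_N;S,w_0)\ \ge\ \frac{\beta}{3\pi}\ln\frac NC. \tag{9}$$
In particular, $\mathcal R(\mathcal K)=\infty$.

*Proof:* The rows of $W$ are the transposes of
$$\varphi_1=N^5\xi_1e_1+N^2\xi_2(e_2-e_3),\qquad \varphi_2=N^{1/2}\big(\xi_2e_2+\xi_1(e_3-e_4)\big).$$
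So (8) reads $\dot\theta=-(\varphi_1\varphi_1^T+\varphi_2\varphi_2^T)\theta$.

The pairs $(S,(I+sS)^{-1}w_0)$ with $(S,w_0)\in\mathcal K$ and $s\in[0,1]$ form a compact set of admissible pairs. Therefore $\beta$, $|\xi|$, $|\dot\xi|$ and the constant $|\xi_1\dot\xi_2-\xi_2\dot\xi_1|$ all lie in an interval $[c,C]$ that depends only on $\mathcal K$. All estimates below are uniform in the same sense. Each $\varphi_i$ traces an ellipse in a fixed plane and turns monotonically by $\pi$ in each half period.

Let $t_k=t_0+k\pi/\beta$ be the zeros of the sinusoid $\xi_1$, and let $\ell(t)$ be the distance from $t$ to the nearest one. The lower bound on $|\xi_1\dot\xi_2-\xi_2\dot\xi_1|$ gives $|\xi_2(t_k)|\ge c$ and $|\xi_1(t)|\ge c\,\ell(t)$. Put $h=N^{-2}$ and
$$I_k=[t_k-h,\ t_k+h],\qquad J_k=[t_{k-1}+h,\ t_k-h].$$

*Step 1: the short intervals $I_k$.* Deleting $\varphi_2\varphi_2^T$ changes the transition matrix by at most $\int_{I_k}|\varphi_2|^2\le C/N$, because both flows are contractive. The vector $\varphi_1$ lies in the plane spanned by $e_1$ and $e_2-e_3$. On $I_k$,
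$$|\varphi_1|^2\ge cN^4,\qquad |\dot\alpha|=\frac{\sqrt2N^7|\xi_1\dot\xi_2-\xi_2\dot\xi_1|}{|\varphi_1|^2}\le CN^3 .$$
At the two ends of $I_k$, the first coordinate of $\varphi_1$ has opposite signs and modulus at least $cN^3$. The other coordinates are $O(N^2)$.

Lemma 3 therefore applies, and up to errors $O(1/N)$ its projection is $I-e_1e_1^T$ and its rotation is a half turn. This half turn reverses $e_2-e_3$, so it exchanges $\theta_2$ and $\theta_3$. The transition matrix of (8) over $I_k$ is thus
$$\Psi_{I_k}=X+O(1/N),\qquad X\theta=(0,\theta_3,\theta_2,\theta_4)^T. \tag{10}$$

*Step 2: the long intervals $J_k$.* Let $|\theta|\le1$ and define
$$\sigma=N^{-3}\xi_2/\xi_1,\qquad \psi=\theta-\theta_1\big(e_1+\sigma(e_2-e_3)\big).$$
The linear map $\theta\mapsto\psi$ annihilates $\varphi_1$ and fixes $\varphi_2$. Consequently,
$$\dot\psi=-\varphi_2\varphi_2^T\psi-\theta_1(\sigma\varphi_2\varphi_2^T+\dot\sigma I)(e_2-e_3).$$
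We have $|\sigma|\le CN^{-3}/\ell$ and $|\dot\sigma|\le CN^{-3}/\ell^2$. The norm of the last term therefore has integral at most $C(N^{-2}\ln N+N^{-1})$ over $J_k$. At both ends of $J_k$, $\psi=(I-e_1e_1^T)\theta+O(1/N)$.

The vector $\varphi_2$ lies in the plane spanned by $e_2$ and $e_3-e_4$, with $|\varphi_2|^2\ge cN$ and angular speed at most $C$. Its direction starts within $O(h)$ of $\pm e_2$ and turns by $\pi-O(h)$. By Lemma 3, up to $O(1/N)$ its flow removes the second coordinate and exchanges the third and fourth. Hence
$$(I-e_1e_1^T)\Psi_{J_k}=Y+O(1/N),\qquad Y\theta=(0,0,\theta_4,\theta_3)^T. \tag{11}$$

*Step 3: three half periods.* Since $Xe_1=0$, (10) and (11) give $\Psi_{I_k}\Psi_{J_k}=XY+O(1/N)$. Repeated application of $XY$ yields
$$(\theta_1,\theta_2,\theta_3,\theta_4)\mapsto(0,\theta_4,0,\theta_3)\mapsto(0,\theta_3,0,0)\mapsto0 .$$
Thus $\|\Psi(s+3\pi/\beta,s)\|\le C/N$ whenever $s=t_k+h$. Lemma 2, with $B=CN^5$ and $a=N^{32}$, gives the same bound for $\Phi$. Two consecutive intervals of this kind make up three periods $T=2\pi/\beta$. Therefore $(\operatorname{sr}\Phi(T,0))^3\le(C/N)^2$, and (9) follows from (6). ∎

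**Remark 2.** Frequency, amplitude and orbit shape affect only the error terms in (10) and (11). The two exchanges depend on nothing but the half turn, which every ellipse makes. If $S$ has higher order but is known to be block diagonal with $2\times2$ blocks, the design can be applied to each pair of components of $\varepsilon$, with $D$ replaced by $I_2$.

**Remark 3.** Theorem 1 establishes what is possible in the absence of noise. The exponents in (7) are not optimized, the bound (9) grows only logarithmically in the gains, and the transient of $\hat S$ may be large. We do not propose (7) as a practical tuning.

## IV. Speed Limit for Higher-Order Exosystems and the Role of Experience Replay

Let $d\ge3$. Fix a skew-symmetric matrix $S_0$ with distinct eigenvalues such that $e^{tS_0}$ is periodic, with least period $T$. Denote its frequencies by $\omega_1<\dots<\omega_m$ and the corresponding orthogonal invariant subspaces by $H_1,\dots,H_m$. Put $k=\dim H_1$. For odd $d$ we have $\omega_1=0$ and $k=1$. For even $d$ we have $\omega_1>0$ and $k=2$.

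Choose unit vectors $h_j\in H_j$ and a compact set $\mathcal Q\subset SO(d)$ with nonempty interior in $SO(d)$. For $\eta>0$, define
$$w_\eta=h_1+\eta(h_2+\dots+h_m),\qquad \mathcal K_\eta=\{(QS_0Q^T,Qw_\eta):Q\in\mathcal Q\}. \tag{12}$$
This is a compact set of admissible pairs. All frequencies and amplitudes are known, and only the orientation is uncertain.

The upper bound rests on two lemmas.

**Lemma 4** (Davies and Simon [13, Thm. 1]). If $M\in\mathbb C^{q\times q}$, $\|M\|\le1$ and $|z|=1$, then $M$ has an eigenvalue within distance $\cot(\pi/(4q))\,|Mz-z|$ of $1$.

Take $q=d^2+d$. Since $\cot(\pi/(4q))\le2q$, Lemmas 1 and 4 show that, for any nonzero $z\in\mathbb C^q$,
$$|\Phi(T,0)z-z|\le\delta|z|\ \text{ with }\ \delta\le\frac1{4q}\quad\Longrightarrow\quad r\le\frac{4q\delta}{T}. \tag{13}$$

The next lemma finds, for every gain, an orientation near which rapid turns like that in (10) cannot occur. It does so by maximizing a determinant, as in the maximal-volume principle of matrix approximation [14].

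**Lemma 5.** Let $\Pi(Q)$ be the orthogonal projection onto $\{\theta:W(Qh)\theta=0\text{ for all }h\in H_1\}$. Its rank is $d(d-k)$. There is $C=C(d,\mathcal Q)$ such that, for every invertible $L$, some $Q_*\in\mathcal Q$ satisfies
$$\|\Pi(Q)-\Pi(Q_*)\|\le C\|Q-Q_*\|\qquad\text{for all }Q\in SO(d).$$

*Proof:* Let the columns of $V$ be a basis of $H_1$, and put $B(Q)=((QV)^T\otimes G)L$. This matrix has full row rank $dk$, and $\Pi=I-B^T(BB^T)^{-1}B$. Hence $\Pi=P/p$, where $p=\det(BB^T)>0$ and the entries of $P$ are polynomials in $Q$. These polynomials and $p$ have degree at most $2d^2$, and $\|P\|\le p$ on $SO(d)$.

The restrictions to $SO(d)$ of polynomials of degree at most $2d^2$ form a finite-dimensional space. The maximum modulus over $\mathcal Q$ is a norm on this space, because $SO(d)$ is a connected analytic manifold and $\mathcal Q$ has interior. This norm therefore bounds the Lipschitz constant on $SO(d)$, up to a factor $C(d,\mathcal Q)$.

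Let $Q_*$ maximize $p$ on $\mathcal Q$. Then $p$ and $P$ both have Lipschitz constants at most $Cp(Q_*)$. The claim follows from the identity
$$p(Q_*)\big(\Pi(Q)-\Pi(Q_*)\big)=P(Q)-P(Q_*)-\big(p(Q)-p(Q_*)\big)\Pi(Q).\qquad∎$$

**Theorem 2.** Let $d\ge3$ and let $\mathcal K_\eta$ be given by (12). There are $c,C,\eta_0>0$, depending only on $S_0$ and $\mathcal Q$, such that for $0<\eta\le\eta_0$,
$$c\,\eta^\nu\le\mathcal R(\mathcal K_\eta)\le C\eta^\nu,\qquad \nu=\begin{cases}1,&d=4,\\2,&d\ne4.\end{cases} \tag{14}$$
The lower bound is achieved by a gain $\Gamma=\gamma I_d\otimes(D^TD)^{-1}$ with scalar $\gamma$.

*Proof:* For the upper bound, fix any $a$ and $\Gamma$. Take the pair in $\mathcal K_\eta$ with the orientation $Q_*$ of Lemma 5. No constant below depends on $a$, $\Gamma$ or $D$.

*Step 1: almost constant invisible errors.* Write $\xi=Q_*(\xi'+\xi'')$ with $\xi'\in H_1$ and $\xi''\perp H_1$. The matrix $(I+S_0/a)^{-1}$ multiplies lengths in $H_j$ by $a/(a^2+\omega_j^2)^{1/2}$. Hence $|\xi'|$ is a positive constant, and
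$$|\xi''|\le C\delta|\xi'|,\qquad \delta=\begin{cases}\eta,&d\text{ even},\\ \eta\min\{1,a\},&d\text{ odd}.\end{cases}$$
For each $t$ there is therefore a rotation $R_t$ with $\|R_t-I\|\le C\delta$ and $\xi(t)\in Q_*R_tH_1$. The range of $\Pi(Q_*R_t)$ lies in $\ker W(\xi(t))$.

Given $v_0$ in the range of $\Pi(Q_*)$, let $v(t)$ be its orthogonal projection onto $\ker W(\xi(t))$. By Lemma 5, $|v(t)-v_0|\le C\delta|v_0|$.

Each coordinate of $v=(I-W^T(WW^T)^{-1}W)v_0$ is a quotient of $T$-periodic trigonometric polynomials. The denominator is positive, and the degrees are bounded in terms of $S_0$. The derivative of such a quotient either vanishes identically or has a bounded number of zeros per period. Summing over the intervals of monotonicity gives
$$\int_0^T|\dot v|\,dt\le C\delta|v_0|. \tag{15}$$
For small $\eta$ we have $|v(0)|\ge|v_0|/2$. The vectors $(0,v(0))$ then form a subspace $\mathcal N\subset\mathbb R^{d^2+d}$ of dimension $d(d-k)$ and codimension $d(k+1)$.

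*Step 2: the period map.* Put $M=\Phi(T,0)-I$, and let $E$ be the orthogonal projection onto $\mathcal N$. The periodic function $z_*=(0,v)$ satisfies $Az_*=A^Tz_*=0$.

If $z$ solves (5) with $z(0)=z_*(0)$, then $z-z_*$ solves (5) with the input $-\dot z_*$. Contractivity and (15) give
$$|z(t)-z(0)|\le C\delta|z(0)|,\qquad 0\le t\le T. \tag{16}$$
For an arbitrary solution $z$ we have $\frac d{dt}(z^Tz_*)=z^T\dot z_*$. Since $\int_0^T\dot z_*=0$, it follows that
$$z_*(0)^TMz(0)=\int_0^T(z(t)-z(0))^T\dot z_*(t)\,dt. \tag{17}$$
We obtain
$$\|ME\|\le C\delta,\qquad \|EM\|\le C\delta,\qquad \|EME\|\le C\delta^2. \tag{18}$$
The first bound is (16), the second follows from (15) and (17), and the third uses all three.

*Step 3: an almost fixed vector.* If $d=4$, apply (13) to any nonzero $z\in\mathcal N$. The first bound in (18) gives $r\le C\eta$.

If $d\ge6$ is even, then $\dim\mathcal N=d(d-2)>3d=\dim\mathcal N^\perp$. So some nonzero $z\in\mathcal N$ has $(I-E)Mz=0$. Then $|Mz|=|EMEz|\le C\eta^2|z|$, and (13) gives $r\le C\eta^2$.

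If $d$ is odd, then $\dim\mathcal N=d(d-1)\ge2d=\dim\mathcal N^\perp$, and we use one more vector. Liouville's formula gives $\det\Phi(T,0)=e^{-adT}$. Hence $\Phi(T,0)$ has a complex unit eigenvector $z_2$ whose eigenvalue satisfies $|\mu|\le e^{-aT/(d+1)}$. Thus
$$|Mz_2|=|1-\mu|\ge c\min\{1,a\}=c\delta/\eta .$$
Complexify $\mathcal N$. By counting dimensions, there is a nonzero pair $(z_1,s)\in\mathcal N\times\mathbb C$ such that $z=z_1+sz_2$ satisfies $(I-E)Mz=0$. By (18),
$$|Mz|\le C\delta^2|z_1|+C\delta|s|,\qquad \frac{c\delta}{\eta}|s|\le|Mz|+|Mz_1|\le C\delta(|z_1|+|s|).$$
For small $\eta$, the second estimate yields $|s|\le C\eta|z_1|$. Hence $z_1\ne0$ and $|z|\ge|z_1|/2$. The first estimate now gives $|Mz|\le C\eta^2|z|$, and again $r\le C\eta^2$.

*Step 4: the lower bound.* With $\Gamma=\gamma I_d\otimes(D^TD)^{-1}$, the update law is $\dot{\hat S}=\gamma(\varepsilon-\hat\varepsilon)\varepsilon^T$. By Lemma 1, we may set $\tilde\rho=0$ and replace the regressor by $e^{St}b$, where $b=(S+aI)^{-1}w_0$. Let $\zeta$ be the $i$th entry of $\varepsilon-\hat\varepsilon$, and put $\chi=e^{-St}\tilde S^Te_i$. Since $S$ is skew-symmetric,
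$$\dot\zeta=-a\zeta+b^T\chi,\qquad \dot\chi=-S\chi-\gamma b\zeta .$$
The characteristic polynomial of this system is
$$\det(\lambda I+S)\Big[\lambda+a+\sum_{j=1}^m\frac{\kappa_j\lambda}{\lambda^2+\omega_j^2}\Big],\qquad \kappa_j=\frac{\gamma A_j^2}{a^2+\omega_j^2}, \tag{19}$$
where $A_j$ is the amplitude of mode $j$. It does not depend on $Q$.

For $d\ne4$, take $a=\gamma=1$ and let $F(\lambda)=\lambda+1+\kappa_1\lambda/(\lambda^2+\omega_1^2)$. At $\eta=0$, the roots of (19) are the zeros of $F$ and the simple roots $\pm i\omega_j$, $j\ge2$. The zeros of $F$ have negative real parts, because $\operatorname{Re}F\ge1$ on the closed right half-plane away from its poles. For small $\eta$, the other roots move to
$$\pm i\omega_j-\frac{\eta^2}{2(1+\omega_j^2)F(\pm i\omega_j)}+O(\eta^4).$$
Since $\operatorname{Re}F(\pm i\omega_j)=1$, this gives $r\ge c\eta^2$.

For $d=4$, take $a=\eta$ and choose $\gamma$ so that $\kappa_1=\Delta:=\omega_2^2-\omega_1^2$. Then $\kappa_2/\eta^2\to\Delta\omega_1^2/\omega_2^2$ as $\eta\to0$, and (19) becomes
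$$\lambda(\lambda^2+\omega_2^2)^2+(\lambda^2+\omega_1^2)\big(\eta(\lambda^2+\omega_2^2)+\kappa_2\lambda\big).$$
Substitute $\lambda=\eta\mu$ and divide by $\eta$. Separately, substitute $\lambda=\pm i\omega_2+\eta\mu$ and divide by $\mp i\omega_2\eta^2$. As $\eta\to0$, the results converge locally uniformly to
$$\omega_2^4\mu+\omega_1^2\omega_2^2\qquad\text{and}\qquad 4\omega_2^2\mu^2+2\Delta\mu+\Delta^2\omega_1^2/\omega_2^2 .$$
Both polynomials have all their roots in the open left half-plane. By Rouché's theorem they account for all five roots of (19), so $r\ge c\eta$. ∎

**Remark 4.** Weak excitation alone does not explain (14), since Theorem 1 allows arbitrarily thin ellipses. The direction of a thin ellipse still makes a half turn in every half period. For $d\ge3$, the direction of the disturbance can stay close to a proper subspace at all times.

Replay removes the limit. The next result is essentially [1, Thm. 2], which neglects the filter transient in the stored data. We use records from which the transient cancels exactly.

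**Proposition 1.** Let $\mathcal K$ be a compact set of admissible pairs of any order $d$, and let $a>0$. With $\Gamma=I$ and a replay term built from $d$ records, the observer (3) has rate $a$ at every point of $\mathcal K$.

*Proof:* Choose $\tau>0$ with $\tau\|S\|<\pi$ on $\mathcal K$. By (2), the measured signal
$$\zeta(t)=\varepsilon(t+\tau)-e^{-a\tau}\varepsilon(t)=(S+aI)^{-1}(e^{S\tau}-e^{-a\tau}I)w(t)$$
satisfies $\dot\zeta=S\zeta$. For $i=1,\dots,d$, store
$$b_i=\int_{(i-1)\tau}^{i\tau}\zeta\,dt,\qquad c_i=\zeta(i\tau)-\zeta((i-1)\tau)=Sb_i.$$
Every mode of $S$ is present in $b_1$, and $e^{S\tau}$ has distinct eigenvalues. The vectors $b_i=e^{(i-1)S\tau}b_1$ therefore form a basis. By compactness, $\sum b_ib_i^T\succeq\omega I$ on $\mathcal K$ for some $\omega>0$.

From time $(d+1)\tau$ on, add $(a/\omega)\sum(c_i-\hat Sb_i)b_i^T$ to $\dot{\hat S}$. Then $V=|\tilde e|^2+|\tilde S_{vec}|^2$ satisfies $\dot V\le-2aV+2\sqrt V|D\tilde\rho|$. Hence $\sqrt V=O(te^{-at})$. ∎

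**Corollary 1.** The replay-free observer (3) has $\mathcal R(\mathcal K)=\infty$ for every compact set $\mathcal K$ of admissible pairs if and only if $d\le2$.

*Proof:* Theorems 1 and 2 cover $d\ge2$. For $d=1$, (19) reduces to $\lambda^2+a\lambda+\gamma w_0^2/a^2$. A large $\gamma$ gives $r=a/2$ throughout $\mathcal K$, and $a$ is arbitrary. ∎

## V. Examples

Both simulations in [1] use
$$S=\pm\beta\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$
with $D^TD$ a multiple of $I_2$. By Theorem 1, every rate is attainable without replay when $\beta$ and $|w_0|$ range over compact subsets of $(0,\infty)$. Two analytical examples show that simpler gains cannot achieve this.

**Example 1 (scalar gain).** Let $\Gamma$ be a multiple of the identity, as in those simulations. Then (19) is
$$\lambda^3+a\lambda^2+(\beta^2+\kappa_1)\lambda+a\beta^2,$$
which is stable by Routh's criterion. Write its roots as $-z_j$, and put $x_j=\operatorname{Re}z_j\ge r$. Then
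$$\beta^2=\frac{z_1z_2z_3}{z_1+z_2+z_3}\ge\frac{x_1x_2x_3}{x_1+x_2+x_3}\ge\frac{r^2}3 .$$
Thus $r\le\sqrt3\,\beta$ for all $a$ and all scalar gains. Equality holds for $a=3\sqrt3\,\beta$ and $\kappa_1=8\beta^2$.

**Example 2 (uncoupled rows).** Let $\Gamma$ be any gain whose entries linking different rows of $\hat S$ are zero. This includes all diagonal gains. We show that, for all $K$ above an absolute constant, one of the two initial conditions $w_0$ and $Kw_0$ has
$$r\le C\beta K^{-1/3}, \tag{20}$$
where $C$ is absolute.

Here (5) splits into two systems of the same form, each with a single row $W=\varphi^T$. Consider one of them, and rescale time so that $\beta=1$. After an orthogonal change of $\theta$ and a time shift,
$$\varphi=\ell\,(\sin t,\ b\cos t)^T,\qquad \ell>0,\quad 0<b\le1 .$$
Put $p=\ell\min\{\sqrt a\,b^2,\ b^{3/2}\}$.

Suppose that a periodic function $z_*$ satisfies $\dot z_*=Az_*+f_1+(\sqrt a f_2,0)$. Contractivity and the inequality $-2ay^2+2\sqrt a\,yf_2\le f_2^2/2$ give
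$$\delta:=|\Phi(2\pi,0)z_*(0)-z_*(0)|\le\|f_1\|_{L_1}+\|f_2\|_{L_2},$$
where the norms are taken over one period.

If $p\le1$, set $h=b/\sqrt p$ and take $z_*=(0,v)$ with
$$v=\Big(-\frac{b\sin t\cos t}{\sin^2t+h^2},\ 1\Big)^T,\qquad \varphi^Tv=\frac{\ell bh^2\cos t}{\sin^2t+h^2}.$$
The first coordinate of $v$ has modulus at most $b/(2h)$ and a bounded number of intervals of monotonicity, so $\|\dot v\|_{L_1}\le Cb/h$. Also $\|\varphi^Tv\|_{L_1}\le2\pi\ell bh$ and $\|\varphi^Tv\|_{L_2}\le\ell b\sqrt{2\pi h}$. The residual is $(-\sqrt a\,\varphi^Tv,\dot v)$. Assigning its first entry to $f_1$ or to $f_2$, whichever gives the smaller bound, yields $\delta\le C\sqrt p$.

If $p>1$, let $\alpha$ be the polar angle of $\varphi$, so that $|\dot\alpha|=\ell^2b/|\varphi|^2$. Take $z_*=(y_*,v)$ with
$$v=(-\sin\alpha,\ \cos\alpha)^T,\qquad y_*=\frac{\dot\alpha}{\sqrt a\,|\varphi|}.$$
Then $f_1=(\dot y_*,0)$ and $f_2=\sqrt a\,y_*$. Since $|\varphi|\ge\ell b$, we have $\|f_1\|_{L_1}\le4/(\sqrt a\,\ell b^2)$ and $\|f_2\|_{L_2}^2\le2\pi/(\ell^2b^3)$. Hence $\delta\le C/p$.

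In both cases $|z_*(0)|\ge1$. Replacing $w_0$ by $Kw_0$ replaces $p$ by $Kp$, and either $p\le K^{-2/3}$ or $Kp\ge K^{1/3}$. One of the two disturbances therefore has $\delta\le CK^{-1/3}$, and (13) gives (20).

## VI. Conclusion

For the noise-free observer of [1], constant gains can achieve every exponential rate on every compact set of bounded, persistently exciting disturbances exactly when the exosystem has order at most two. At order two, an explicit gain that couples the rows of the estimate does this. At each higher order there are periodic families, uncertain only in orientation, on which no gain matrix improves on a normalized scalar gain by more than a constant factor. Replay attains any rate on the same families.

Two questions remain open. One is whether, for $d\ge3$, every uncertainty set with nonempty interior among the admissible pairs has a finite speed limit. The other is how small the gains can be, and how much noise they can tolerate, for a given rate at $d=2$.

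## References

[1] Z. Li, A. Vahidi-Moghaddam, H. Modares, and J. Sun, "Adaptive finite-time disturbance rejection for nonlinear systems using an experience-replay based disturbance observer," arXiv:2007.14565, 2020.

[2] A. P. Morgan and K. S. Narendra, "On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$," *SIAM J. Control Optim.*, vol. 15, pp. 163–176, 1977.

[3] R. R. Bitmead, B. D. O. Anderson, and T. S. Ng, "Convergence rate determination for gradient-based adaptive estimators," *Automatica*, vol. 22, pp. 185–191, 1986.

[4] Y. Chitour, P. Mason, and D. Prandi, "Worst exponential decay rate for degenerate gradient flows subject to persistent excitation," arXiv:2006.02935, 2020.

[5] G. Kreisselmeier, "Adaptive observers with exponential rate of convergence," *IEEE Trans. Autom. Control*, vol. 22, pp. 2–8, 1977.

[6] R. Ortega, V. Nikiforov, and D. Gerasimov, "On modified parameter estimators for identification and adaptive control. A unified framework and some new schemes," *Annu. Rev. Control*, vol. 50, pp. 278–293, 2020.

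[7] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," in *Proc. IEEE Conf. Decision and Control*, 2010.

[8] A. Parikh, R. Kamalapurkar, and W. E. Dixon, "Integral concurrent learning: Adaptive control with parameter convergence using finite excitation," *Int. J. Adapt. Control Signal Process.*, vol. 33, pp. 1775–1787, 2019.

[9] O. S. Patil, "Adaptive control as an information gradient flow: Excitation, constraints, energy, and stochastic learning," arXiv:2610.04822, 2026.

[10] T. Kato, "On the adiabatic theorem of quantum mechanics," *J. Phys. Soc. Japan*, vol. 5, pp. 435–439, 1950.

[11] F. Wilczek and A. Zee, "Appearance of gauge structure in simple dynamical systems," *Phys. Rev. Lett.*, vol. 52, pp. 2111–2114, 1984.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[13] E. B. Davies and B. Simon, "Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle," *J. Approx. Theory*, vol. 141, pp. 189–213, 2006.

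[14] S. A. Goreinov and E. E. Tyrtyshnikov, "The maximal-volume concept in approximation by low-rank matrices," *Contemp. Math.*, vol. 280, pp. 47–51, 2001.
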